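# The exact penalty constant for variable selection through CART in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable selection by CART and penalization, in regression and binary classification, when a single sample is used to grow the trees, prune them and choose the variables. Known oracle inequalities charge each leaf a multiple of $\log(np)$ or more, where $n$ is the sample size and $p$ the number of variables. We show that, for a large class of designs, the search for thresholds is almost free. For a tree $T$ grown on a set $M$ of variables, the leading part of the penalty can be taken equal to $K\sigma^2\{(|T|-1)\log|M|+\log(p\binom p{|M|})\}/n$ under sub-Gaussian noise, for any $K>2$. For trees of polylogarithmic depth, the remainder is of order $\sigma^2\log\log(np)/n$ per leaf. The oracle inequality fails for every $K<2$. A second lower bound determines the order of the penalty jointly in $|T|$, $|M|$, $n$ and $p$, with no restriction on depth.

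## 1. Introduction

A CART split makes two choices, a variable and a threshold. When the same observations are then used to select a tree and a set of variables, the penalty must compensate for both choices. The aim of this paper is to determine what each of them costs.

### 1.1. General framework and state of the art

Breiman et al. (1984) prune a tree with a penalty proportional to its number of leaves $|T|$. This choice was justified by Gey and Nédélec (2005) in regression and by Gey (2012) in classification.

Sauvé and Tuleau-Malot (2011) grow a tree on every subset $M$ of the $p$ variables and select a pair $(M,T)$. In their situation (M2), one sample of size $n$ serves for growing and for selecting. Their Propositions 2 and 5 then require a penalty proportional to
$$
\frac{|T|(|M|+1)}{n}\log\frac{en}{|M|+1}+\frac{|M|}{n}\log\frac{ep}{|M|}. \tag{1.1}
$$
If the noise only has exponential moments, they also need $p\le\log n$ and an extra factor $\log^2(n/p)$.

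Later work lowered the cost of a leaf to $\log(np)$. See Gey and Mary-Huard (2011) for classification, Chatterjee and Goswami (2021) for regression on a lattice, and Xu, Ghosh and Tan (2026) for random designs. The same logarithm appears in the analyses of greedy CART by Klusowski and Tian (2024) and by Xu, Cai and Tan (2026).

These bounds hold uniformly over all thresholds. No such bound can avoid $\log n$, since three leaves suffice to isolate the largest error. They therefore leave open the penalty that the greedy algorithm needs.

Two classical results suggest an answer. In linear regression, choosing a variable costs $2\sigma^2\log p$ (Foster and George, 1994; Birgé and Massart, 2007). For a single split of pure noise, choosing the threshold costs about $2\sigma^2\log\log n$ (Darling and Erdős, 1956; see Cattaneo, Klusowski and Tian, 2022, for consequences for CART). The difficulty is to treat a whole tree under an arbitrary signal, because every node below the root depends on the noise that it contains.

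### 1.2. Main goals

We keep the selection rule of Sauvé and Tuleau-Malot and prove the following.

* In classification and regression, for every $p$, an oracle inequality holds with a penalty made of an explicit term for the variables and a remainder for the thresholds (Propositions 2 and 3). The remainder is small for independent variables, bounded densities and correlated Gaussian variables (Proposition 1).
* The constant $2$ in the explicit term cannot be lowered (Proposition 4). In particular, $2\sigma^2|T|\log p/n$ is the minimal pruning penalty for ordinary CART of moderate depth in high dimension.
* For trees of any depth and the designs above, (1.1) can be replaced by
$$
\frac{|T|}{n}\big(\log|M|+\log\log(np)\big)+\frac{|M|}{n}\log\frac{ep}{|M|}. \tag{1.2}
$$
This order is optimal in a wide range (Proposition 5).

The passage from a deviation bound to an oracle inequality follows Birgé and Massart (2007). The deviation bound starts from an exponential change of measure, a usual tool for scan statistics (Siegmund and Yakir, 2000). The new step is to add to this change of measure a small peak at every threshold. After coupling, the thresholds become strict local maximizers, at most scales, of functions of one common sample. The trees with this property are few enough to be counted.

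Section 2 fixes the notation. Sections 3 and 4 state the oracle inequalities, and Section 5 the lower bounds. Section 6 contains the lemmas and Section 7 the proofs of the propositions.

## 2. Preliminaries

### 2.1. Overview of CART

We observe independent pairs $(X_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, with $n\ge16$ and $X_i\in\mathbb R^p$. The set of variables is $\Lambda=\{1,\dots,p\}$, and $M$ denotes a nonempty subset of $\Lambda$.

For each $j$ we order $[n]$ by the values $X_i^j$, breaking ties without looking at the responses. Unless otherwise stated, probabilities are conditional on the design and on these orders. Functions are identified with their vectors of values at the $X_i$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and product, and $\|\cdot\|_n^2=\|\cdot\|^2/n$.

A *$j$-interval* is a set of indices that are consecutive in the $j$th order. A *box on* $J\subset\Lambda$ is an intersection of $j$-intervals, $j\in J$, called its *sides*. The root of a tree is $[n]$, and every node is a box on the variables used above it.

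Let a node $v$ be listed as $i_1,\dots,i_N$ in the $j$th order. For $y\in\mathbb R^n$ with mean $\bar y_v$ on $v$, set
$$
Z_y(t)=\frac1{\phi(t)}\sum_{a\le t}(y_{i_a}-\bar y_v),\qquad \phi(t)=\sqrt{t(N-t)/N}.
$$
Cutting after position $t$ lowers the residual sum of squares by $Z_Y(t)^2$. For binary responses, the Gini criterion is proportional to this quantity. The set of admissible cuts may depend on $v$, $j$ and the design, which allows for ties and for a minimal node size.

We call a tree *greedy* if each of its cuts maximizes $Z_Y^2$ among the admissible cuts along its own variable. Every pruned subtree $T\preceq T_{\max}^{(M)}$ of the CART tree grown on $M$ is greedy, whatever the stopping rule.

We denote by $d(T)$ the largest number of distinct variables on a branch of $T$, with $d(T)=1$ if $T$ is reduced to the root. It is at most $|M|$ and, if $T$ has a split, at most the depth of $T$.

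### 2.2. The context

Put $\varepsilon_i=Y_i-\mathbb E[Y_i|X_i]$ and $\sigma_0^2=\min_i\operatorname{Var}(\varepsilon_i|X_i)\ge0$.

In **classification**, $Y_i\in\{0,1\}$, $\eta(x)=\mathbb E[Y|X=x]$ and $s=\mathbf 1_{\eta\ge1/2}$. We assume the margin condition $|2\eta-1|\ge h>0$. The loss is
$$
l_n(s,f)=\frac1n\sum_i|f(X_i)-s(X_i)|\,|2\eta(X_i)-1|.
$$
The model $S_T$ consists of the $\{0,1\}$-valued functions that are constant on the leaves of $T$. We set $b=1/2$.

In **regression**, $s(x)=\mathbb E[Y|X=x]$, $\|s\|_\infty\le R$, and
$$
\log\mathbb E[e^{t\varepsilon_i}|X_i]\le\frac{\sigma^2t^2}{2(1-\rho|t|)}\qquad\text{for }\rho|t|<1, \tag{2.1}
$$
with $\sigma>0$ and $\rho\ge0$. The model $S_T$ consists of the $[-R,R]$-valued functions that are constant on the leaves. We set $b=\rho+\sqrt{\sigma^2+2\rho R}$. If $\rho=0$, then $b=\sigma$ and we allow $R=\infty$.

In both cases, $\hat s_T$ minimizes $\gamma_n(f)=\|Y-f\|_n^2$ over $S_T$. Let $\mathcal C$ be any nonempty collection, possibly data-dependent, of pairs $(M,T)$ where $T$ is greedy and uses only variables of $M$. The estimator is
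$$
\tilde s=\hat s_{\hat T},\qquad(\hat M,\hat T)\in\operatorname*{argmin}_{(M,T)\in\mathcal C}\{\gamma_n(\hat s_T)+\operatorname{pen}(M,T)\}.
$$
The *exhaustive procedure* takes all $M$ and all $T\preceq T_{\max}^{(M)}$. *Ordinary CART* takes only $M=\Lambda$.

### 2.3. The complexity of a model

The design enters through one number, which measures the dependence between a variable and the others.

Let $\kappa_{M,d}$ be the smallest integer $\kappa\ge1$ for which each order $j\in M$ can be divided into at most $\kappa$ intervals, called *blocks*, with the following property. Let $I,I'$ be $j$-intervals in the same block, and let $B,B'$ be boxes on a set $J\subset M\setminus\{j\}$ with $|J|<2d$. Then
$$
|B\cap I|\,|B'\cap I'|\le\kappa\,(|B\cap I'|\vee1)\,(|B'\cap I|\vee1) \tag{2.2}
$$
whenever both factors on the left are at least $\kappa$.

The number $\kappa_{M,d}$ depends only on the ranks. It is nondecreasing in $M$ and never exceeds $n+1$.

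**Proposition 1.** *Let the $X_i$ be i.i.d., with ties broken at random, and let $\Gamma\ge1$. Assume one of the following conditions.*

*(a) The law of $X$ has a density $q$ with respect to a product measure, and $q(x,y)q(x',y')\le\Gamma q(x,y')q(x',y)$, where $x,x'$ are values of any one coordinate and $y,y'$ are values of the others.*

*(b) $X$ is Gaussian and the eigenvalues of its correlation matrix are at least $1/\Gamma$.*

*Then, for an absolute constant $C$, with probability at least $1-1/n$ over the design,*
$$
\kappa_{M,d}\le C\,\Gamma\,(d\log(np))^2\qquad\text{for all }M\text{ and all }d\le p.
$$

Condition (a) holds with $\Gamma=1$ for independent variables, and with $\Gamma=a^4$ for a density between $1/a$ and $a$.

We define the complexity of $(M,T)$ by
$$
x_{M,T}=(|T|-1)\log|M|+\log\Big(p\binom p{|M|}\Big)+C_0\,|T|\,L_{M,T}, \tag{2.3}
$$
$$
L_{M,T}=\log\log(np)+\log\min\Big\{n,\ d(T)\,\kappa_{M,d(T)}\,\frac{b^2}{\sigma_0^2}\Big\},
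$$
where $C_0$ is the absolute constant of Lemma 5. The first two terms of (2.3) pay for the variables. The last pays for the shape of the tree, the leaf values and the thresholds.

Under Proposition 1, with $\Gamma$ and $b/\sigma_0$ bounded,
$$
L_{M,T}=O\big(\log d(T)+\log\log(np)\big). \tag{2.4}
$$
Since $d(T)\le|M|$, the ratio $x_{M,T}/n$ is then at most a constant times (1.2).

## 3. Classification

**Proposition 2.** *Let $K>2$ and suppose that*
$$
\operatorname{pen}(M,T)\ge K\frac{x_{M,T}}{4nh}.
$$
*For every $\xi>0$, with probability at least $1-e^{-\xi}$,*
$$
l_n(s,\tilde s)\le\inf_{(M,T)\in\mathcal C}\Big\{\frac{K+2}{K-2}\inf_{f\in S_T}l_n(s,f)+\frac{2K}{K-2}\operatorname{pen}(M,T)\Big\}+\frac{K^2}{K-2}\,\frac{\xi}{nh}.
$$

The estimator and the margin condition are those of Proposition 2 of Sauvé and Tuleau-Malot. For every design and $p<n$, the ratio $x_{M,T}/n$ is at most a constant times (1.1), so their bound is recovered up to constants. Under (2.4), the cost of a leaf falls from $|M|\log n$ to $\log|M|+\log\log(np)$.

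## 4. Regression

**Proposition 3.** *Let $K>2$ and suppose that*
$$
\operatorname{pen}(M,T)\ge Kb^2\frac{x_{M,T}}{n}.
$$
*For every $\xi>0$, with probability at least $1-e^{-\xi}$,*
$$
\|s-\tilde s\|_n^2\le\inf_{(M,T)\in\mathcal C}\Big\{\frac{K+2}{K-2}\inf_{f\in S_T}\|s-f\|_n^2+\frac{2K}{K-2}\operatorname{pen}(M,T)\Big\}+\frac{4K^2}{K-2}\,\frac{b^2\xi}{n}. \tag{4.1}
$$

There is no condition on $p$, on the depth, on the node sizes or on the shape of $s$. Integrating in $\xi$ gives the same bound in expectation, with $\xi=1$. When $\rho=0$ and $R=\infty$, the estimator is that of Sauvé and Tuleau-Malot. When $\rho>0$, it differs from theirs by the truncation of the leaf means to $[-R,R]$.

**Remark 1 (ordinary CART).** Assume (2.4), $\rho=0$ and $\log p/\log\log n\to\infty$. Let the depth be limited to $p^{o(1)}$, which allows any power of $\log n$. Then $x_{\Lambda,T}=(1+o(1))|T|\log p$ uniformly in $T$. Hence, for any $K'>K>2$ and large $n$, (4.1) holds with the linear penalty
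$$
\operatorname{pen}(T)=K'\sigma^2\,\frac{|T|\log p}{n}.
$$
A union bound over the thresholds gives $\log(np)$ in place of $\log p$. This is larger by a factor $1+1/a$ when $p=n^a$, and by an unbounded factor when $p=n^{o(1)}$.

**Remark 2 (scope).** As in the (M2) results of Sauvé and Tuleau-Malot, the losses are evaluated on the design. We make no claim about the integrated loss. The constant $C_0$ given by the proof is too large for numerical calibration. For trees with $d(T)\ge p^c$, $c>0$, the remainder in (2.3) is no longer negligible, and we obtain only the order (1.2).

## 5. Sharpness of the penalty

In this section the $X_i$ are i.i.d. with independent continuous coordinates, and the errors are $\mathcal N(0,\sigma^2)$, independent of the design. We take $R=\infty$, all cuts are admissible, and the maximal trees are fully grown.

The first result shows that the condition $K>2$ cannot be replaced by any smaller constant.

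**Proposition 4.** *Let $s=0$ and $n\to\infty$, with $\log p/\log\log n\to\infty$ and $\log p\le n^{1/7}$. Let $\mathcal C$ contain all pairs $(\Lambda,T)$ with $T\preceq T_{\max}^{(\Lambda)}$ of depth at most $\log_2n$. Suppose that $0\le\operatorname{pen}(M,T)\le K\sigma^2x_{M,T}/n$ for a fixed $K<2$. Then, for some $c_K>0$, with probability tending to one over the design and the noise,*
$$
\|s-\tilde s\|_n^2\ge c_K\,\sigma^2\,\frac{\log n\,\log p}{n},
\qquad
\inf_{(M,T)\in\mathcal C}\Big\{\inf_{f\in S_T}\|s-f\|_n^2+\operatorname{pen}(M,T)\Big\}\le\frac{2\sigma^2\log p}{n}.
$$

The loss thus exceeds the oracle term by a factor of order $\log n$. This applies both to the exhaustive procedure and to ordinary CART with a linear penalty.

The second result concerns the order of the penalty, and also covers small $p$.

**Proposition 5.** *Let $p\le n$. There are an absolute constant $c>0$ and a set of designs, of probability tending to one, on which the following holds. Let $\operatorname{pen}(M,T)=\sigma^2\pi(|M|,|T|)/n$ with $\pi\ge0$. Suppose that, for some $C>0$ and every $s$, the exhaustive procedure satisfies*
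$$
\mathbb E\|s-\tilde s\|_n^2\le C\,\mathbb E\inf_{(M,T)}\Big\{\inf_{f\in S_T}\|s-f\|_n^2+\operatorname{pen}(M,T)\Big\}+C\frac{\sigma^2}n. \tag{5.1}
$$
*Then, for all $1\le k\le p$ and $1\le D\le\sqrt n$,*
$$
(C+1)\,\pi(k,2D)+C\ge c\,\big\{D(\log k+\log\log n)+\min(k-1,D)\log p\big\}.
$$

For $2\le k\le D$, this matches (1.2) up to a constant factor.

## 6. Appendix

This section proves a deviation inequality that is uniform over greedy trees (Lemma 5). Lemmas 1 and 2 are deterministic, Lemma 3 describes the change of measure, and Lemma 4 contains the counting argument.

We divide the responses by $b$, which does not change the greedy trees. Thus $b=1$ and $Y=\mu+\varepsilon$, where $\mu\in\mathbb R^n$ is arbitrary and the $\varepsilon_i$ are independent and centered. We assume, for some $U\in[0,\infty]$, that
$$
\psi_i(t):=\log\mathbb Ee^{t\varepsilon_i}\le t^2/2\qquad\text{for }|t|\le U+1. \tag{6.1}
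$$
We fix $g\in\mathbb R^n$ and write $\Phi(u)=\langle\varepsilon,u\rangle-\|u\|^2/2$.

The *skeleton* of a tree is its shape together with the variable at each internal node. In Lemmas 1–4 we fix a skeleton with $D\ge2$ leaves, with variables in $M$, and with at most $d$ distinct variables on each branch. At most $n^{D-1}$ trees have this skeleton. We also fix an integer $m$ with
$$
m\ge\max\{m_0,\ 6d\log n,\ \kappa_{M,d},\ \sigma_0^{-2}\}, \tag{6.2}
$$
where $m_0$ is an absolute constant large enough for the numerical inequalities below. Then (2.2) holds with $m$ in place of $\kappa$.

Put $H=m^{130}$. A *scale* is a power of $m$ that is at least $H$. No attempt is made to optimize the exponents.

**Notation at a node.** Let $v$ be an internal node of size $N$, split along $j$.

* We list $v$ in the $j$th order or its reverse, so that the smaller child comes first. We use the direct order if the children have equal size. Positions and $Z_y$ refer to this listing, and the cut is at $\tau_v\le N/2$.
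* $\ell_v$ is the power of $2$ with $\ell_v\le\tau_v<2\ell_v$. The *window* $W_v$ consists of the first $2\ell_v$ points of $v$.
* $\mathcal A_v$ is the set of admissible cuts $t\le N/2$ with $\ell_v\le t<2\ell_v$.
* $\mathcal B_v$ consists of $0$, $2\ell_v$, and the $t<2\ell_v$ for which positions $t$ and $t+1$ lie in different blocks. We set $\delta_v=\operatorname{dist}(\tau_v,\mathcal B_v)\le\ell_v$.
* For an integer $1\le r\le\delta_v$, the *slab* $Q_v(r)$ consists of the $2r$ points with positions in $(\tau_v-r,\tau_v+r]$. It lies in $W_v$ and in one block. Its *span* is the smallest $j$-interval containing it.

**Lemma 1.** *Every tree with the given skeleton has the following properties.*

*(i) Each leaf meets at most $m$ windows.*

*(ii) For each index $i$, $\sum_{v\ni i}\ell_v/|v|\le m$.*

*(iii) If $v'$ is a strict descendant of $v$, $r\le\delta_v$ and $r'\le\delta_{v'}/2$, then*
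$$
|Q_v(r)\cap Q_{v'}(r')|\le m\,(1+2rr'/\delta_{v'}).
$$

**Proof.** (i) Let the leaf $A$ meet $W_v$, so that $A\subset v$. If $A$ lies in the first child, the node size is at least halved at this step. This happens at most $\log_2n$ times.

Otherwise the smallest position $t$ of a point of $A$ satisfies $\tau_v<t\le2\tau_v$. In the child it becomes $t-\tau_v\le t/2$. For each of the at most $2d$ directed orders on the branch, the smallest position of $A$ never increases along the branch. The total is therefore at most $(2d+1)\log_2n\le m$.

(ii) If $v^+$ is the child containing $i$, then $\ell_v/|v|\le\log(|v|/|v^+|)$. These bounds sum to at most $\log n$.

(iii) Call the two slabs $Q$ and $Q'$. We may assume $|Q\cap Q'|\ge m$.

Suppose first that both nodes use the same variable. Then $Q$ contains all points of $v'$ lying between $Q'$ and the cut of $v$. There are at least $\delta_{v'}-r'$ of them, all on one side of that cut. Hence $r\ge\delta_{v'}/2$ and $|Q\cap Q'|\le2r'\le4rr'/\delta_{v'}$.

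Suppose now that $v'$ uses another variable $j'$. Let $B'$ be the intersection of the sides of $v'$ other than its $j'$-side, and let $B$ be the intersection of $B'$ with the span of $Q$. Let $I,I'$ be the spans of $Q'$ and $Q_{v'}(\delta_{v'})$. Then (2.2) gives $|Q\cap Q'|\cdot2\delta_{v'}\le m\cdot2r\cdot2r'$. ∎

Let $f$ be constant on the leaves of a tree, and let $u=f-g$. An internal node $v$ is *light* if $W_v$ meets at most $m^2$ leaves and $\|u\mathbf 1_{W_v}\|\le m^3$. A scale $r$ is *quiet* at $v$ if
$$
Hr\le\delta_v\qquad\text{and}\qquad\sum_{i\in Q_v(r)}|u_i|\le m^{-13}\sqrt r.
$$
The next lemma locates each threshold cheaply up to some scale, below which almost all scales are quiet.

**Lemma 2.** *To each listed node $v$ with its variable, each value of $\ell_v$ and each scale $r$, one can attach a set of positions $\Sigma_{v,r}$. This set does not depend on $\tau_v$, on $f$ or on the rest of the tree, and it is covered by $m^3H$ intervals of length $r$. Moreover, for every tree and every $f$:*

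*(i) At each light node there is a smallest scale $r_v$ with $\tau_v\in\Sigma_{v,r_v}$. It is one of the first $m$ scales.*

*(ii) At most $85D$ pairs $(v,r)$ are such that $v$ is light, $r<r_v$, and $r$ is not quiet at $v$.*

**Proof.** Write $W=W_v$. Consider the functions $f_0$ on $W$ such that $\|(f_0-g)\mathbf 1_W\|\le m^3$ and $f_0$ is constant on the cells of a partition of $W$ into at most $m^2$ nonempty sets $B\cap W$. Here each $B$ is a box on at most $d$ variables of $M$.

If there is no such function, $v$ cannot be light, and we take $\Sigma_{v,r}=\emptyset$. Otherwise we fix one, with its partition, by a rule depending only on $W$ and $g$. We put $t$ in $\Sigma_{v,r}$ if one of the following holds:

* the sum of $(f_0-g)^2$ over the positions of $W$ in $(t-r,t+r]$ exceeds $m^{-27}$;
* $t$ is within distance $Hr$ of $\mathcal B_v$, or of the first or last position of a cell.

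A $2r$-separated set of positions of the first kind has at most $m^{33}$ elements. So $\Sigma_{v,r}$ is covered by $4m^{33}+2H(2m^2+m+1)\le m^3H$ intervals of length $r$. Since $0\in\mathcal B_v$, it contains $\tau_v$ as soon as $Hr\ge n$. This proves (i).

For (ii), let $v$ be light and let $r<r_v$ not be quiet. Since $\tau_v\notin\Sigma_{v,r}$, we have $\delta_v>Hr$. We claim that some leaf $A$ satisfies
$$
A\subset Q_v(m^{43}r),\qquad|A|\ge m^{-41}r. \tag{6.3}
$$

Put $Q=Q_v(r)$. By the Cauchy–Schwarz inequality, $\sum_Q|f_0-g|\le\frac12m^{-13}\sqrt r$. Hence $\sum_Q|f-f_0|>\frac12m^{-13}\sqrt r$. The function $f-f_0$ is constant on each of at most $m^4$ sets $E=A\cap B\cap W$, and its norm on $W$ is at most $2m^3$. On one of these sets, its absolute value $c$ therefore satisfies
$$
c\,|E\cap Q|>\tfrac12m^{-17}\sqrt r,\qquad c^2|E|\le4m^6.
$$
Thus $|E\cap Q|^2\ge m^{-41}r|E|$. It follows that
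$$
|E\cap Q|\ge m^{-41}r\ge m,\qquad|E|\le2m^{41}|E\cap Q|.
$$

Let $j$ be the variable of $v$, and let $A_j$ be the $j$-side of $A$. The cell $B\cap W$ meets $Q$, and its extreme positions are farther than $Hr$ from $\tau_v$. So the $j$-side of $B$ contains the span of $Q_v(Hr)$.

We apply (2.2). The first box is the intersection of the sides of $A$ and $B$ other than their $j$-sides. The second is the intersection of the sides of $v$ other than its $j$-side. The intervals are the intersections of $A_j$ with the spans of $Q$ and of $Q_v(Hr)$. We obtain
$$
|E\cap Q|\cdot|A_j\cap Q_v(Hr)|\le m\cdot|E|\cdot2r.
$$
Hence $|A_j\cap Q_v(Hr)|\le4m^{42}r$. The set $A_j\cap v$ is a run of consecutive positions that meets $Q$, so it lies in $Q_v(m^{43}r)$. This proves (6.3).

A leaf cannot satisfy (6.3) for both $(v,r)$ and $(v',r')$ with $v'$ a strict descendant of $v$. Indeed, Lemma 1(iii) would give
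$$
m^{-41}r\le m+2m^{87}r/H,
$$
which is false for $r\ge H$. So each leaf serves at most one node. At that node, (6.3) forces $|A|/(2m^{43})\le r\le m^{41}|A|$, which leaves at most $85$ scales. ∎

We now define the coupling. For $\|\lambda\|_\infty\le U+1/2$, let $\varepsilon_i^\lambda$ have density $x\mapsto e^{\lambda_ix-\psi_i(\lambda_i)}$ with respect to the law of $\varepsilon_i$. We construct all the vectors $\varepsilon^\lambda$ by applying quantile functions to the same independent uniform variables $V_1,\dots,V_n$.

Exponential families are stochastically increasing. So $\Delta_i=\varepsilon_i^\lambda-\varepsilon_i^0$ has the sign of $\lambda_i$, and
$$
\mathbb E\Delta_i=\psi_i'(\lambda_i),\qquad\mathbb E|\Delta_i|=|\psi_i'(\lambda_i)|.
$$

**Lemma 3.** *(i) If $|t|\le\min(U+1/2,\,m^3+1)$, then $|\psi_i'(t)|\le5m^3|t|$. If $|t|\le m^{-2}$, then $|\psi_i'(t)|\ge|t|/(2m)$.*

*(ii) Let $W$ be a listed set with $\|\lambda\mathbf 1_W\|\le m^3+1$. With probability at least $1-e^{-m^7}$, every run $I$ of consecutive points of $W$ satisfies*
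$$
\Big|\sum_{i\in I}\big(\Delta_i-\psi_i'(\lambda_i)\big)\Big|\le m^{17}|I|^{1/4}. \tag{6.4}
$$

**Proof.** (i) By symmetry, take $t>0$, and put $a=\min(t,1/2)$. Since $\psi_i$ is convex and nonnegative,
$$
\psi_i'(t)\le\psi_i(t+a)/a\le\max(2,4t)\,t.
$$
Next, (6.1) gives $\mathbb Ee^{|\varepsilon_i|}\le2\sqrt e$. Taylor's formula then yields $\mathbb E[\varepsilon_ie^{t\varepsilon_i}]\ge t/m-Ct^2$ for $t\le1/2$, with $C$ absolute. Dividing by $e^{\psi_i(t)}\le e^{t^2/2}$ gives the lower bound.

(ii) For $i\in W$ we have $\mathbb Ee^{\pm\varepsilon_i^\lambda/2}\le e^{\psi_i(\lambda_i\pm1/2)}\le e^{m^6}$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{|\Delta_i|/4}\le2e^{m^6}$. Hence $\mathbb P(|\Delta_i|>m^8)$ and $\mathbb E[|\Delta_i|\mathbf 1_{|\Delta_i|>m^8}]$ are both at most $e^{-m^8/5}$.

The variables $\Delta_i\mathbf 1_{|\Delta_i|\le m^8}$, $i\in I$, are independent. Their total variance is at most
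$$
m^8\sum_{i\in I}|\psi_i'(\lambda_i)|\le5m^{11}\sum_{i\in I}|\lambda_i|\le m^{15}|I|^{1/2}.
$$
By Bernstein's inequality, their centered sum exceeds $(2m^{23}|I|^{1/2})^{1/2}+2m^{16}$ in absolute value with probability at most $2e^{-m^8}$. We conclude by a union bound over at most $n^2$ runs, using $n\le e^m$. ∎

**Lemma 4.** *For each $T$ in a deterministic family of trees with the given skeleton, let $u_T=f_T-g$ be deterministic, with $f_T$ constant on the leaves of $T$. Assume $\|u_T\|_\infty\le U+1/4$ and $\|u_T\|^2\le m^3D$. Then, for $0\le x\le m^2D$,*
$$
\mathbb P\big(\text{some }T\text{ of the family is greedy and has }\Phi(u_T)\ge x\big)\le m^{439D}e^{-x}.
$$

**Proof.** A *signed tree* is a tree with a sign $\varsigma_v$ at each internal node. We call it greedy if the tree is greedy and $\varsigma_vZ_Y(\tau_v)\ge0$ for all $v$. There are at most $(2n)^D$ signed trees.

A probability is *negligible* if it is at most $e^{-2m^2D}$. Two negligible terms per signed tree sum to at most $e^{-m^2D}\le e^{-x}$. In Steps 1–4 we fix a signed tree and write $u=u_T$.

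*Step 1: the peaks.* For each scale $r$ with $Hr\le\delta_v$, let $w_{v,r}$ equal $\varsigma_vm^{-6}r^{-1/2}$ on the first half of $Q_v(r)$, the opposite value on the second half, and zero elsewhere. Put
$$
w_v=\sum_rw_{v,r},\qquad w=\sum_vw_v,\qquad\lambda=u-w.
$$
There are at most $m$ such scales per node, and $\|w_{v,r}\|^2=2m^{-12}$. By Lemma 1(i), at most $m^2$ terms are nonzero at any index. Therefore
$$
\|w_v\|_\infty,\ \|w\|_\infty\le m^{-69},\qquad\|w\|^2\le m^{-8}D,\qquad\|\lambda\|^2\le\|u\|^2+2D.
$$
Chernoff's bound with the vector $m^3w$ shows that $\mathbb P(\langle\varepsilon,w\rangle>D)$ is negligible.

*Step 2: the change of measure.* Call $v$ *noisy* if $|\bar\varepsilon_v|>m^6/\sqrt{\ell_v}$, or if the sum of $\varepsilon$ over some initial segment of $W_v$ exceeds $m^6\sqrt{\ell_v}$ in absolute value.

If more than $D/m$ nodes are noisy, then $\langle\varepsilon,a\rangle>m^5D$ for some $a=\sum_va_v$. Here each $a_v$ is $0$, or $\pm\sqrt{\ell_v}\,\mathbf 1_v/|v|$, or $\pm\ell_v^{-1/2}$ times the indicator of an initial segment of $W_v$. There are at most $(3n)^D$ such vectors. Lemma 1(i)–(ii) and the Cauchy–Schwarz inequality give $\|a\|_\infty\le2m$ and $\|a\|^2\le6mD$. Chernoff's bound with $a/(2m)$ bounds the probability by $(3n)^De^{-m^4D/2+D}$, which is negligible.

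Let $\Omega$ be the set of noise vectors for which the signed tree is greedy and has at most $D/m$ noisy nodes. If $\Phi(u)\ge x$ and $\langle\varepsilon,w\rangle\le D$, then $\langle\varepsilon,\lambda\rangle-\sum_i\psi_i(\lambda_i)\ge x-2D$. So, up to two negligible terms,
$$
\mathbb P\big(\text{the signed tree is greedy},\ \Phi(u)\ge x\big)\le e^{2D-x}\,\mathbb P(\varepsilon^\lambda\in\Omega). \tag{6.5}
$$
From now on, "noisy" refers to $\varepsilon^\lambda$. We write $Y^\lambda=\mu+\varepsilon^\lambda$.

*Step 3: exceptional nodes.* By Lemma 1(i), at most $2D/m$ internal nodes are not light. By the same lemma, the window of a light node meets at most $m^3$ windows. At a light node, therefore, $\|w\mathbf 1_{W_v}\|\le m^4\sqrt2\,m^{-6}\le1$, and Lemma 3(ii) applies to $W_v$.

Call a light node *irregular* if (6.4) fails in its window. From more than $D/m$ irregular nodes one can extract more than $D/m^4$ with disjoint windows. By independence, this has probability at most $2^De^{-m^3D}$, which is negligible.

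Call the signed tree *successful* if $\varepsilon^\lambda\in\Omega$ and at most $D/m$ nodes are irregular. Call an internal node *exceptional* if it is noisy, irregular or not light. A successful tree has at most $4D/m$ exceptional nodes.

*Step 4: strict local maxima.* At a node $v$, whose index we omit, set $\zeta=\max_{t\in\mathcal A_v}\varsigma Z_\mu(t)$ and
$$
F_y(t)=\varsigma\sum_{a\le t}(y_{i_a}-\bar\mu_v)-\zeta\phi(t).
$$
Suppose that the tree is successful, $v$ is not exceptional and $r$ is quiet at $v$. We claim that
$$
F_{Y^0}(t)<F_{Y^0}(\tau)\qquad\text{for all }t\in\mathcal A_v\text{ with }r/m<|t-\tau|\le r. \tag{6.6}
$$

On $[\ell,N/2]$ we have $\phi\ge\sqrt{\ell/2}$ and $|\phi'|\le\ell^{-1/2}$. Since $v$ is not noisy, $|Z_{\varepsilon^\lambda}|\le5m^6$ on $\mathcal A_v$. By greediness, $Z^*=\varsigma Z_{Y^\lambda}(\tau)$ is the maximum of $\varsigma Z_{Y^\lambda}$ on $\mathcal A_v$, so $|Z^*-\zeta|\le5m^6$. Now
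$$
F_{Y^\lambda}(t)=\big(\varsigma Z_{Y^\lambda}(t)-Z^*\big)\phi(t)+\varsigma t\,\bar\varepsilon^\lambda_v+(Z^*-\zeta)\phi(t).
$$
The first term is nonpositive on $\mathcal A_v$ and vanishes at $\tau$. Since $r\le\ell/H$, we get
$$
F_{Y^\lambda}(\tau)-F_{Y^\lambda}(t)\ge-6m^6r/\sqrt\ell\ge-6m^{-59}\sqrt r. \tag{6.7}
$$

Let $I$ be the set of points between the cuts $t$ and $\tau$. Let $o\in\{-1,1\}$ be the constant sign of $-w_v$ on $I$. Whether $t<\tau$ or $t>\tau$,
$$
F_{Y^0}(\tau)-F_{Y^0}(t)=F_{Y^\lambda}(\tau)-F_{Y^\lambda}(t)+o\sum_{i\in I}\Delta_i. \tag{6.8}
$$
On $I$ write $\lambda_i=o\,\omega_i+e_i$, where $\omega_i=|w_v(i)|\ge m^{-6}r^{-1/2}$ and $e=u-\sum_{v'\ne v}w_{v'}$.

At most $m^4$ terms $w_{v',r'}$ with $v'\ne v$ are nonzero somewhere on $Q_v(r)$. For each of them, one of $v,v'$ descends from the other. If $v'$ is the descendant, Lemma 1(iii) bounds $|Q_v(r)\cap Q_{v'}(r')|$ by $3mr/H$, and this size is also at most $2r'$. The other case is symmetric. In both cases the size is at most $\sqrt{6mrr'/H}$. As $r$ is quiet,
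$$
\sum_{i\in I}|e_i|\le m^{-13}\sqrt r+m^{-2}\sqrt{6mr/H}\le2m^{-13}\sqrt r.
$$

Lemma 3(i) gives
$$
o\,\psi_i'(\lambda_i)\ge\omega_i/(4m)-16m^3|e_i|.
$$
Indeed, if $|e_i|\le\omega_i/2$ we use its lower bound. Otherwise $|\lambda_i|\le3|e_i|$, and we use its upper bound.

We combine this with (6.4), (6.7), (6.8) and $r/m<|I|\le r$:
$$
F_{Y^0}(\tau)-F_{Y^0}(t)\ge\sqrt r\,\Big(\tfrac14m^{-8}-32m^{-10}-6m^{-59}-m^{17}H^{-1/4}\Big)>0.
$$
This proves (6.6).

*Step 5: counting.* Fix $V_1,\dots,V_n$. The vector $Y^0$ is then the same for all signed trees. We count the successful ones.

The *label* of a successful tree records, at each internal node of the skeleton, the direction of listing, $\varsigma_v$, $\ell_v$, and whether $v$ is exceptional. At each other node, that is, each non-exceptional internal node, it also records $r_v$ and the scales below $r_v$ that are not quiet. Let $k_v$ be the number of these scales. By Lemma 2, $\sum_vk_v\le85D$. The number of labels is therefore at most
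$$
(8m^2)^D\sum_{k\le85D}\binom{mD}{k}\le m^{88D}.
$$

Fix a label and build the tree from the root. When we reach $v$, the listed node, $\mathcal A_v$, $F_{Y^0}$ and the sets $\Sigma_{v,r}$ are all determined. At an exceptional node we allow all $n$ values of $\tau_v$. These nodes contribute a factor at most $n^{4D/m}\le e^D$.

At a non-exceptional node, the possible values of $\tau_v$ lie in $\Sigma_{v,r_v}$. They thus form at most $m^4H$ groups of diameter at most $r_v/m$. We go through the scales $r=r_v/m,\dots,H$ in decreasing order, each group having diameter at most $r$ when scale $r$ is reached.

* If $r$ is quiet, (6.6) forbids two possible values at a distance in $(r/m,r]$, since each would have a strictly larger $F_{Y^0}$ than the other. So every group already has diameter at most $r/m$.
* If $r$ is not quiet, we divide each group into $m$ groups of diameter at most $r/m$.

At the end, each group contains at most $2H/m$ integers. This leaves at most $2m^{3+k_v}H^2\le m^{264+k_v}$ values of $\tau_v$.

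The number of successful trees is thus at most
$$
m^{88D}\,e^D\,m^{264D+85D}\le m^{438D}.
$$
Taking expectations and using Step 3, the sum of $\mathbb P(\varepsilon^\lambda\in\Omega)$ over signed trees is at most $m^{438D}+1$. Summing (6.5) completes the proof. ∎

**Lemma 5.** *There is an absolute constant $C_0$ for which the following holds under (6.1) alone. Let $g\in\mathbb R^n$ and $\xi>0$. With probability at least $1-e^{-\xi}$,*
$$
|\langle\varepsilon,f-g\rangle|\le\tfrac12\|f-g\|^2+x_{M,T}+2\xi
$$
*for all $M$, all greedy trees $T$ with variables in $M$, and all $f$ constant on the leaves of $T$ with $\|f-g\|_\infty\le U$.*

**Proof.** Fix a skeleton with $D$ leaves.

*Discretization.* For $z\in\mathbb Z^D$, let $f_{T,z}$ equal $\bar g_A+z_A/(4\sqrt{|A|})$ on each leaf $A$, and put $u_{T,z}=f_{T,z}-g$. Then $\|u_{T,z}\|^2\ge\|z\|^2/16$. We keep only the pairs $(T,z)$ with $\|u_{T,z}\|_\infty\le U+1/4$.

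The quantity $\Phi(f-g)$ is a sum over the leaves of quadratic functions of $\sqrt{|A|}f_A$, each with second derivative $-1$. Round each value $f_A$ to the better of its two neighbours in the grid. This gives a kept pair with $\Phi(f-g)\le\Phi(u_{T,z})+D$.

Let $P(x)$ be the probability that $\Phi(u_{T,z})\ge(1+1/m)x$ for some kept pair with $T$ greedy.

*A bound for every design.* For $0<\theta<1$, (6.1) gives
$$
\mathbb P(\Phi(u)\ge y)\le\exp\big(-\theta y-\theta(1-\theta)\|u\|^2/2\big). \tag{6.9}
$$
Take $\theta=1-1/(2m)$ and sum over $(T,z)$, using $\sum_{k\in\mathbb Z}e^{-k^2/a}\le1+\sqrt{\pi a}$. For any $m\ge m_0$ and $x\ge0$,
$$
P(x)\le n^{D-1}m^D\,e^{-x-x/(4m)}. \tag{6.10}
$$

*The bound under (6.2).* For $D\ge2$ we show that
$$
P(x)\le m^{442D}e^{-x}. \tag{6.11}
$$
If $x>m^2D$, this follows from (6.10). Let $x\le m^2D$.

By (6.9) with $\theta=1/2$, the pairs with $\|u_{T,z}\|^2>m^3D$ contribute at most $(30n)^De^{-m^3D/16}\le e^{-x}$. The other pairs have $\|z\|^2\le16m^3D$. The number of such $z$ is at most
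$$
e^D\sum_{z\in\mathbb Z^D}e^{-\|z\|^2/(16m^3)}\le m^{2D}.
$$
Applying Lemma 4 to each of them proves (6.11).

*Summation over skeletons.* For $D\ge2$, let $M_0$ be the set of variables of the skeleton, $d=d(T)$ and $L=L_{M_0,T}$. For $D=1$, let $L=\log\log(np)$. In both cases $1\le L\le L_{M,T}$ for every $M$ containing the variables of the skeleton.

If $D\ge2$ and $d\kappa_{M_0,d}/\sigma_0^2<n$, we use (6.11) with $m=\lceil m_0\,d\,\kappa_{M_0,d}\,\sigma_0^{-2}\log(np)\rceil$. Otherwise we use (6.10) with $m=\lceil m_0\log(np)\rceil$. In both cases $m\ge\log p$ and $P(x)\le e^{C_1DL-x}$, with $C_1$ absolute.

Let $\chi$ be the minimum of $(D-1)\log|M|+\log(p\binom p{|M|})$ over the sets $M$ containing the variables of the skeleton. Taking $M=\Lambda$ shows that $\chi\le D\log p$. There are at most $4^{D-1}$ shapes with $D$ leaves, so
$$
\sum_{\text{skeletons}}8^{-D}e^{-\chi}\le\sum_M\frac1{p\binom p{|M|}}\sum_{D\ge1}\frac{4^{D-1}}{8^D}=\frac14.
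$$
For each skeleton take $x=\chi+C_1DL+D\log8+\xi$. Since $\chi/m\le D$, for a suitable absolute $C_0$ we have
$$
(1+1/m)x+D\le\chi+C_0DL+2\xi\le x_{M,T}+2\xi.
$$
The upper bound on $\langle\varepsilon,f-g\rangle$ thus fails with probability at most $e^{-\xi}/4$. Replacing $(f,g)$ by $(-f,-g)$ gives the lower bound. ∎

## 7. Proofs

### 7.1. The design: proof of Proposition 1

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Consider a class of sets that picks out at most $S$ subsets of any $2n$ points. Let $N(B)$ be the number of observations in $B$, let $\nu(B)=\mathbb EN(B)$, and put $L=4\log(4S/\delta)$. With probability at least $1-2\delta$, every set of the class satisfies $\nu-N\le\sqrt{L\nu}$ and $N-\nu\le\sqrt{LN}$. Hence
$$
\nu\le2N+L,\qquad N\le2\nu+L.
$$

To handle ties, pair each coordinate with an independent uniform variable and use the lexicographic order. For rectangles constraining at most $2d$ coordinates, $S\le p^{2d}(2n+1)^{4d}$. We take $\delta=1/(4np)$, so that $L\le Cd\log(np)$. The inequalities then hold for all $d\le p$ with probability at least $1-1/(2n)$.

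On this event, $\nu\le3L(N\vee1)$, and $N\le4\nu$ whenever $N\ge2L$. So (2.2) holds with $\kappa=\lceil144\Gamma'L^2\rceil$ as soon as, for some $\Gamma'\ge1$,
$$
\nu(B\cap I)\,\nu(B'\cap I')\le\Gamma'\,\nu(B\cap I')\,\nu(B'\cap I). \tag{7.1}
$$

In case (a), integrating the assumption gives (7.1) with $\Gamma'=\Gamma$ and a single block.

In case (b), standardize the variables and put $a=\sqrt{2\log(4n^2p)}$. With probability at least $1-1/(2n)$, all $|X_i^j|$ are at most $a$. We may then take the sides indexed by $J\cup\{j\}$ inside $[-a,a]$. The precision matrix $\Theta$ of these variables has norm at most $\Gamma$. Their density $q$ therefore satisfies
$$
\Big|\log\frac{q(x,y)q(x',y')}{q(x,y')q(x',y)}\Big|=\Big|(x-x')\sum_{k\in J}\Theta_{jk}(y_k-y'_k)\Big|\le2a\Gamma\sqrt{2d}\,|x-x'|.
$$
Dividing $[-a,a]$ into $\lceil4a^2\Gamma\sqrt{2d}\rceil$ equal blocks gives (7.1) with $\Gamma'=e$. This number of blocks is within the announced bound. ∎

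### 7.2. Classification: proof of Proposition 2

Put $\theta=2/K$. By Hoeffding's lemma, $\varepsilon/b=2\varepsilon$ satisfies (6.1) with $U=\infty$. Every classifier $f$ satisfies
$$
n\big(\gamma_n(f)-\gamma_n(s)\big)=n\,l_n(s,f)-2\langle\varepsilon,f-s\rangle,\qquad h\|f-s\|^2\le n\,l_n(s,f).
$$
Apply Lemma 5 with $g=2h\theta s$ to the functions $2h\theta f$. With probability at least $1-e^{-\xi}$, for all $(M,T)\in\mathcal C$ and $f\in S_T$,
$$
\frac2n|\langle\varepsilon,f-s\rangle|\le\theta\,l_n(s,f)+\operatorname{pen}(M,T)+\frac{K\xi}{2nh}.
$$
We use this for both $\tilde s$ and $f$ in the inequality $\gamma_n(\tilde s)+\operatorname{pen}(\hat M,\hat T)\le\gamma_n(f)+\operatorname{pen}(M,T)$. This gives
$$
(1-\theta)\,l_n(s,\tilde s)\le(1+\theta)\,l_n(s,f)+2\operatorname{pen}(M,T)+\frac{K\xi}{nh}.
$$
It remains to divide by $1-\theta$. ∎

### 7.3. Regression: proof of Proposition 3

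We have $b^2-\rho b\ge(b-\rho)^2=\sigma^2+2\rho R$. So (2.1) shows that $\varepsilon/b$ satisfies (6.1) with $U=2R/b$.

Put $\theta=2/K$, and apply Lemma 5 with $g=\theta s/b$ to the functions $\theta f/b$. With probability at least $1-e^{-\xi}$, for all $(M,T)\in\mathcal C$ and $f\in S_T$,
$$
\frac2n|\langle\varepsilon,f-s\rangle|\le\theta\|f-s\|_n^2+\operatorname{pen}(M,T)+\frac{2Kb^2\xi}n.
$$
Since $\gamma_n(f)-\gamma_n(s)=\|f-s\|_n^2-\frac2n\langle\varepsilon,f-s\rangle$, the definition of $\tilde s$ gives
$$
(1-\theta)\|s-\tilde s\|_n^2\le(1+\theta)\|s-f\|_n^2+2\operatorname{pen}(M,T)+\frac{4Kb^2\xi}n.
$$
Dividing by $1-\theta$ yields (4.1). ∎

### 7.4. Sharpness

We take $\sigma=1$. In a fixed node of size $N$, let $A,A'$ be the first children of two cuts, of sizes $t,t'$. Given the design, the corresponding variables $Z_\varepsilon$ are standard Gaussian, with correlation
$$
\frac{|A\cap A'|-tt'/N}{\phi(t)\phi(t')}. \tag{7.2}
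$$
If one of the two orders is uniform and independent of the other, Hoeffding's inequality for sampling without replacement gives
$$
\mathbb P\big(|A\cap A'|-tt'/N\ge y\big)\le e^{-2y^2/t}. \tag{7.3}
$$

**Proof of Proposition 4.** Fix $K'\in(K,2)$, and put $q=\lfloor\frac12\log_2n\rfloor$ and $\vartheta=n^{-1/6}$. We show that, with probability tending to one, every possible node of depth less than $q$ and size $N\ge\sqrt n$ has a cut with $Z_Y^2\ge K'\log p$.

Such a node is described by a list of variables, positions and sides. There are at most $(2np)^q$ lists. Fix one. At least $p-q$ variables do not appear in it, and they order the node independently and uniformly. Consider their cuts at $\lfloor N/2\rfloor$, where $\phi^2\ge N/5$. By (7.2) and (7.3), all their correlations are at most $\vartheta$, except with probability $p^2e^{-n^{1/6}/7}$.

On this event, Slepian's lemma compares these statistics with $\sqrt\vartheta\,G_0+\sqrt{1-\vartheta}\,G_j$, where the $G_j$ are independent and standard Gaussian. The probability that they are all at most $z=\sqrt{K'\log p}$ is bounded by
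$$
e^{-1/(2\vartheta)}+\mathbb P\Big(G_1\le\frac{z+1}{\sqrt{1-\vartheta}}\Big)^{p-q}\le e^{-n^{1/6}/2}+e^{-p^c},
$$
for large $n$ and some $c>0$, because $K'<2$. Our assumptions give $q\log(2np)=o(\min(n^{1/6},p^c))$. The union bound over the lists therefore tends to zero.

Now follow the larger child $q$ times from the root of $T_{\max}^{(\Lambda)}$. All the nodes that are split have size at least $\sqrt n$. We obtain a subtree $T$ with $q+1$ leaves and $\|\hat s_T\|^2\ge qK'\log p$. By Proposition 1, $x_{\Lambda,T}=(1+o(1))q\log p$.

Since $n\gamma_n(\hat s_{T'})=\|Y\|^2-\|\hat s_{T'}\|^2$ for every tree $T'$,
$$
\|\tilde s\|^2\ge\|\hat s_T\|^2-n\operatorname{pen}(\Lambda,T)\ge(K'-K-o(1))\,q\log p.
$$
Finally, the model of the root contains $s=0$, and its complexity with $M=\Lambda$ is $(1+o(1))\log p$. This gives the second inequality. ∎

**Proof of Proposition 5.** Divide $[n]$ into $D$ groups that are consecutive in the first order, each of size at least $\lfloor\sqrt n\rfloor$. Let $G_a(M)$ be the maximum of $Z_\varepsilon^2$ over the cuts of the $a$th group along the variables of $M$.

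*The gain in a group.* In a group of size $N$, consider the cuts at the powers of $4$ in $[\sqrt N,N/16]$, along all variables. For $t<t'$, the correlation (7.2) is at most $\sqrt{t/t'}\le1/2$. For $t=t'$ and distinct variables, it is at most $1/2$ unless $|A\cap A'|>t/2$. By (7.3), this has probability at most $e^{-t/3}$.

There are polynomially many cases in $n$. So, with probability tending to one, all these correlations are at most $1/2$, for all $D\le\sqrt n$ and all groups. Fix such a design. Sudakov's minoration gives
$$
\mathbb EG_a(M)\ge c\log(|M|\log n).
$$

Let $G^*$ be the maximum of $\sum_aG_a(M)$ over the sets $M\ni1$ of size $k$. A fixed $M$ gives $\mathbb EG^*\ge cD\log(k\log n)$. A set $M$ containing the best variable of each of the first $\min(k-1,D)$ groups gives $\mathbb EG^*\ge c\min(k-1,D)\log p$. It therefore suffices to prove that
$$
\mathbb EG^*\le(C+1)\pi(k,2D)+C. \tag{7.4}
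$$

*The signal.* Let $s$ equal $a\Upsilon$ on the $a$th group. We let $\Upsilon\to\infty$ with $n$ fixed.

Consider a node made of at least two consecutive groups. In an optimal bipartition of the noiseless values, each value is strictly closer to the mean of its own part, since otherwise moving it would lower the sum of squares. Every optimal bipartition is thus a cut between two groups.

There are finitely many bipartitions. Hence there is $c_n>0$ such that, when $\|\varepsilon\|\le c_n\Upsilon$, every $T_{\max}^{(M)}$ with $1\in M$ begins by separating the $D$ groups. Splitting each group once more gives a subtree $T_M$ with $2D$ leaves, whose model contains $s$.

The complementary event has probability $o(\Upsilon^{-2})$, and on it the infimum in (5.1) is $O(\Upsilon^2)$. So the upper limit of $n$ times the right side of (5.1) is at most $C\pi(k,2D)+C$.

For fixed $\varepsilon$, the criterion of $(M,T_M)$ stays bounded. The criterion of any model that does not contain $s$ tends to infinity. For large $\Upsilon$, the selected model therefore contains $s$, and $n\gamma_n(\tilde s)=\|\varepsilon\|^2-\|\tilde s-s\|^2$. Comparing with the pairs $(M,T_M)$ gives
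$$
\|\tilde s-s\|^2\ge G^*-\pi(k,2D).
$$
Fatou's lemma and (5.1) now yield (7.4). ∎
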